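# Solvability of Convex Integer Programs: A Criterion, an Algorithm and a Rational Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a linear function attains its infimum over the integer or mixed-integer points of a convex set, a question raised by Dey and Morán. For an arbitrary convex set, we partition the feasible points by a canonical family of rational affine subspaces, on each of which there is no integrality gap. Only finitely many of them matter below any objective level, and this yields necessary and sufficient conditions for attainment. A feasible pure integer program with no integer point on the boundary of the set has an optimal solution exactly when its objective is a nonnegative combination of integer objectives that are bounded below on the set. We then consider convex semialgebraic sets with rational data. Here a finite infimum is an algebraic number, and in fixed dimension one can compute it and decide attainment in polynomial time. If such a set is closed and a finite infimum is not attained, we prove that the best feasible point of norm at most $R$ misses it by $R^{-\theta+o(1)}$, where $\theta$ is a positive rational number that can be computed from the data.

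## 1 Introduction

One of the first things to ask about an optimization problem is whether it has an optimal solution. Let $K\subseteq\mathbb R^n\times\mathbb R^m$ be a convex set, let $\pi$ be the projection onto $\mathbb R^n$, and consider

$$z^*=\inf\{\langle d,w\rangle \mid w\in K,\ \pi(w)\in\mathbb Z^n\}.\tag{P}$$

The case $m=0$ is a pure integer program. A convex objective can be modeled with one additional continuous variable. We call (P) *solvable* if the infimum is attained.

Meyer [12] proved that a feasible and bounded program is solvable when $K$ is a rational polyhedron. Attainment theorems are also known for quasiconvex polynomials with rational coefficients [1] and for classes of rational quadratic programs [4]. For general convex sets, Dey and Morán [5] characterized closedness and, given an interior integer point, polyhedrality of $\operatorname{conv}(K\cap\mathbb Z^n)$. They observed that a feasible and bounded pure integer program is solvable if this hull is a polyhedron or if $d$ is rational, and they asked for general necessary and sufficient conditions. Later work on the finiteness property [10, 13] concerns boundedness of (P) rather than attainment. The algorithm of Khachiyan and Porkolab [9] for convex semialgebraic sets minimizes an integer variable, so the question does not arise there.

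We answer the question of [5] and then determine, for closed semialgebraic sets, how an unattained infimum is approached. The paper has three parts.

The first part (Section 2) treats arbitrary convex sets. We show that $z^*$ is the least of the values of finitely many continuous problems, and that (P) is solvable exactly when one of the best of these has a mixed-integer optimal solution (Theorem 2.1). For pure integer programs without integer points on the boundary, this becomes a condition on $d$ and the barrier cone of $K$ alone (Theorem 2.2).

The second part (Section 3) treats convex semialgebraic sets with rational data. In fixed dimension, we compute $z^*$ exactly and decide solvability in polynomial time (Theorem 3.1).

The third part (Section 4) contains the main quantitative result. If such a set is closed and $z^*$ is finite but not attained, then the optimality gap of solutions of norm at most $R$ follows a power law with a rational, computable exponent (Theorem 4.1). For a planar polyhedron, this statement already contains Roth's theorem [14]. The proof uses Schmidt's Subspace Theorem [15]. For systems of linear forms, exponents of approximation are known to be governed by a submodular function on rational subspaces [3, 6], and we borrow that idea. The step that lets us pass to curved sets is Lemma 4.2, which shows that a monotone semialgebraic family of norms is asymptotically diagonal in a fixed algebraic basis.

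Section 5 contains some remarks.

## 2 Solvability for general convex sets

A *rational flat* is the affine hull of a nonempty subset of $\mathbb Z^n$. For a rational flat $A$ that meets $\pi(K)$, let

$$v(A)=\inf\{\langle d,w\rangle\mid w\in K,\ \pi(w)\in A\}.\tag{1}$$

This is a continuous problem. For a real number $t>v(A)$, the convex set

$$C_t(A)=\{\pi(w)\mid w\in K,\ \pi(w)\in A,\ \langle d,w\rangle<t\}$$

is called a *cap* of $A$. We start with three pure integer examples.

**Example 2.1.**

1. Let $K^1=\{x\in\mathbb R^2\mid 0\le x_2\le\sqrt2x_1\}$ and $K^2=K^1\cap\{x_1\ge1\}$, as in [5], and let $d=(\sqrt2,-1)$. For both sets, $z^*=0$ equals the value of the continuous relaxation. The first program is solvable and the second is not. No nonzero integer linear function is bounded on the caps of $\mathbb R^2$.

2. Let $K^3=\{x\in\mathbb R^3\mid x_1\ge1,\ \sqrt2x_1-x_2\ge(x_3-\frac12)^2\}$ and $d=(\sqrt2,-1,0)$. The relaxation has value $0$, while $z^*=\frac14$ is not attained. Here $x_3$ is bounded on the caps. Once $x_3$ is fixed, the integrality gap disappears.

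3. Let $K^4=\{x\in\mathbb R^3\mid x_2\ge x_1^2,\ x_3\ge0\}$ and $d=(\sqrt2,1,0)$. The integer hull is not a polyhedron, $d$ is irrational and the caps are unbounded. The program is nevertheless solvable. The vector $d$ is a positive combination of $(1,1,0)$ and $(2,1,0)$, both of which are bounded below on $K^4$.

### 2.1 Necessary and sufficient conditions for solvability

**Definition 2.1** (Component). A rational flat $A$ is *relaxable* if

1. $\operatorname{aff}(\pi(K)\cap A)=A$, and
2. whenever $a\in\mathbb Z^n$ and $\langle a,\cdot\rangle$ is bounded on the caps of $A$, this function is constant on $A$.

A *component* of (P) is a relaxable flat that is maximal under inclusion.

In Example 2.1, the components are respectively the whole plane, the planes $x_3=j$ with $j\in\mathbb Z$, and the lines parallel to the third axis through feasible points.

**Theorem 2.1.** *Let $K$ be convex and let (P) be feasible.*

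1. *Every point of $\pi(K)\cap\mathbb Z^n$ lies in exactly one component. For every $t\in\mathbb R$, only finitely many components satisfy $v(A)<t$.*
2. *For every component $A$, the value of (1) is unchanged by the constraint $\pi(w)\in\mathbb Z^n$. Consequently, $z^*=\min\{v(A)\mid A\text{ is a component}\}$.*
3. *Suppose $z^*$ is finite. Then (P) is solvable if and only if, for one of the finitely many components that minimize $v$, the continuous problem (1) has an optimal solution with $\pi(w)\in\mathbb Z^n$.*

The proof is a descent on dimension in the manner of Lenstra [11]. A similar separation of bounded from unbounded directions is used in [9]. We need three lemmas.

**Lemma 2.1.** *If $v(A)<t'<t$, then $C_{t'}(A)$ contains a homothetic copy of $C_t(A)$. Hence all caps of $A$ have affine hull $\operatorname{aff}(\pi(K)\cap A)$, and the same linear functions are bounded on all of them.*

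*Proof.* Take $w_0\in K$ with $\pi(w_0)\in A$ and $\langle d,w_0\rangle<t'$. Choose $\lambda\in(0,1)$ with $(1-\lambda)\langle d,w_0\rangle+\lambda t<t'$. Then

$$(1-\lambda)\pi(w_0)+\lambda C_t(A)\subseteq C_{t'}(A)\subseteq C_t(A).$$

The remaining claims follow because the union of the caps is $\pi(K)\cap A$. □

**Lemma 2.2** (Flatness theorem, see [8]). *There is a constant $\omega_k$ with the following property. If $C\subseteq\mathbb R^k$ is convex, has nonempty interior and contains no integer point, then $\sup_C\langle a,\cdot\rangle-\inf_C\langle a,\cdot\rangle\le\omega_k$ for some nonzero $a\in\mathbb Z^k$.*

The theorem is usually stated for compact sets. For the general case, exhaust $\operatorname{int}(C)$ by increasing convex bodies that contain a fixed ball. The ball bounds $\|a\|$, so one vector $a$ serves for infinitely many of the bodies, and hence for $C$.

We will apply Lemma 2.2 inside a rational flat $A$ by identifying $A\cap\mathbb Z^n$ with $\mathbb Z^k$. Under this identification, integer linear functions on $\mathbb Z^k$ are, up to additive constants, restrictions of integer linear functions on $\mathbb Z^n$.

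**Lemma 2.3.** *Let $A$ be relaxable. Then every cap of $A$ contains an integer point. If $v(A)$ is finite, the objective values of the mixed-integer feasible points of (1) are dense among the objective values of all its feasible points.*

*Proof.* Both claims are trivial if $A$ is a point. Otherwise, a cap has nonempty interior in $A$ by Lemma 2.1, and the first claim follows from Lemma 2.2.

For the second claim, let $w_0$ be feasible for (1) and fix $t>v(A)$. For $\lambda\in(0,1)$, Lemma 2.2 also gives an integer point in $(1-\lambda)\pi(w_0)+\lambda C_t(A)$. It is the projection of a point $(1-\lambda)w_0+\lambda w\in K$ with $v(A)\le\langle d,w\rangle<t$. As $\lambda\to0$, the objective value of this point tends to $\langle d,w_0\rangle$. □

*Proof of Theorem 2.1.* Fix $t>v(\mathbb R^n)$. We build a tree of rational flats with root $\mathbb R^n$, discarding any flat with $v(A)\ge t$. Relaxable flats have no children. The children of any other flat $A$ are defined as follows.

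- **Case 1:** $H=\operatorname{aff}(\pi(K)\cap A)$ differs from $A$. The only child is $\operatorname{aff}(H\cap\mathbb Z^n)$. If $H\cap\mathbb Z^n=\emptyset$, there is no child.

- **Case 2:** $H=A$. Choose $a\in\mathbb Z^n$ such that $\langle a,\cdot\rangle$ is nonconstant on $A$ and bounded on $C_t(A)$. The children are the flats $A\cap\{\langle a,x\rangle=b\}$, where $b$ ranges over the finitely many values of $\langle a,\cdot\rangle$ on $C_t(A)\cap\mathbb Z^n$.

The children are pairwise disjoint and have smaller dimension than $A$. So the tree is finite, has depth at most $n$, and its relaxable nodes are pairwise disjoint.

Let $A'\subseteq A$ be relaxable with $v(A')<t$. We claim that $A'$ lies in a child of $A$. In Case 1, we have $A'=\operatorname{aff}(\pi(K)\cap A')\subseteq H$, and $A'$ is spanned by its integer points. In Case 2, the function $\langle a,\cdot\rangle$ is bounded on $C_t(A')$, so it is constant on $A'$. By Lemma 2.3, this constant is one of the values $b$. This proves the claim.

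Therefore every relaxable flat with $v(A')<t$ lies in a relaxable node. Enlarging a flat cannot increase $v$, so the relaxable nodes are exactly the components with $v(A)<t$. Each $u\in\pi(K)\cap\mathbb Z^n$ is itself a relaxable flat, and $v(\{u\})<t$ for large $t$. This proves (1.).

Lemma 2.3 and (1.) give (2.), and (3.) follows from (1.) and (2.). □

For pure integer programs, the criterion can be expressed by a single threshold.

**Corollary 2.1.** *Let $m=0$ and let $z^*$ be finite. Let $\tau$ be the minimum of $v(A)$ over the components on which $\langle d,\cdot\rangle$ is not constant, with $\tau=\infty$ if there are none. The closure of $\{\langle d,x\rangle\mid x\in K\cap\mathbb Z^n\}$ is a locally finite union of points and closed intervals, and $\tau$, if finite, is its least accumulation point. Moreover, (P) is solvable if and only if some $x\in K\cap\mathbb Z^n$ satisfies $\langle d,x\rangle\le\tau$.*

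*Proof.* By Lemma 2.3, a component $A$ contributes the closure of the interval $\{\langle d,x\rangle\mid x\in K\cap A\}$, whose left endpoint is $v(A)$. Theorem 2.1 now gives the first claim, as well as $z^*\le\tau$. If $z^*<\tau$, the objective is constant on a minimizing component, and every feasible point of that component is optimal. If $z^*=\tau$, the points in the statement are exactly the optimal solutions. □

Any general criterion must leave a question of integer feasibility. Indeed, for a nonempty convex set $T\subseteq\mathbb R^k$, minimize $\sqrt2y_1-y_2$ over the integer points of

$$\{(x,\xi,y)\mid 0\le\xi\le1,\ x\in\xi T,\ y\in K^1,\ y_1\ge1-\xi\}.$$

The infimum is $0$, and it is attained exactly when $T\cap\mathbb Z^k\neq\emptyset$. We show next that, for pure integer programs, this difficulty comes only from integer points on the boundary.

### 2.2 Solvability where the boundary of $K$ contains no integer point

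In this subsection $m=0$. Let $\operatorname{bar}(K)=\{c\in\mathbb R^n\mid\inf_{x\in K}\langle c,x\rangle>-\infty\}$. This cone does not change when $K$ is translated.

**Theorem 2.2.** *Let $K\subseteq\mathbb R^n$ be convex.*

1. *If $d\in\operatorname{cone}(\operatorname{bar}(K)\cap\mathbb Z^n)$, then $\langle d,\cdot\rangle$ attains its minimum on every nonempty subset of $K\cap\mathbb Z^n$.*
2. *If (P) has an optimal solution in $\operatorname{int}(K)$, then $d\in\operatorname{cone}(\operatorname{bar}(K)\cap\mathbb Z^n)$.*

*In particular, if $K$ contains an integer point and its boundary contains none, then (P) is solvable if and only if $d\in\operatorname{cone}(\operatorname{bar}(K)\cap\mathbb Z^n)$.*

*Proof.* (1.) Write $d=\sum_i\lambda_ia_i$ with $\lambda_i>0$ and $a_i\in\operatorname{bar}(K)\cap\mathbb Z^n$. On a cap, each $\langle a_i,\cdot\rangle$ is bounded below and their weighted sum is bounded above, so each is bounded. Hence $\langle d,\cdot\rangle$ takes finitely many values on the integer points of a cap.

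(2.) Let $u\in\operatorname{int}(K)$ be optimal. Put $t=\langle d,u\rangle+2$ and $C=C_t(\mathbb R^n)$, so that $u\in\operatorname{int}(C)$. Let $W$ be the linear span of the integer vectors $a$ for which $\langle a,\cdot\rangle$ is bounded on $C$, and let $A=u+W^\perp$.

We claim that $A$ is relaxable. The first condition holds because $u$ is an interior point. For the second, write each $x\in C$ as $x=u+l+g$ with $l\in W^\perp$ and $g\in W$. There is $G>0$ such that $\|g\|\le G$ for all $x\in C$. Hence, for a small $\lambda>0$ that does not depend on $x$,

$$u+\lambda l=\lambda x+(1-\lambda)\Big(u-\frac{\lambda}{1-\lambda}\,g\Big)\in C\cap A=C_t(A).$$

So an integer linear function that is bounded on $C_t(A)$ is bounded on $C$. Its coefficient vector then lies in $W$, and it is constant on $A$. This proves the claim.

By Lemma 2.3 and optimality, $v(A)=\langle d,u\rangle$. Since $u$ is interior, the objective is constant on $A$, that is, $d\in W$.

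Now let $c\in W$ with $\|c\|\le1/G$. The function $\langle d+c,\cdot\rangle$ is bounded on $C$. If $x\in K\setminus C$ and $h=\langle d,x-u\rangle$, then $u+(x-u)/h\in C$. Thus $|\langle c,x-u\rangle|\le h$, and $\langle d+c,x-u\rangle\ge0$.

Therefore $\operatorname{bar}(K)$ contains a neighborhood of $d$ in the rational subspace $W$. The vector $d$ is a convex combination of rational points of this neighborhood. □

The boundary of a convex set has measure zero, so the boundary of $K+b$ avoids $\mathbb Z^n$ for almost every $b$. This gives a dichotomy.

**Corollary 2.2.** *Let $K\subseteq\mathbb R^n$ be convex and let $d\in\mathbb R^n$. Either the pure integer program over $K+b$ is solvable for every $b$ for which it is feasible, or it is solvable only for a set of vectors $b$ of measure zero.*

## 3 Deciding solvability where $K$ is semialgebraic

From now on, *semialgebraic* means definable by a Boolean combination of polynomial inequalities with integer coefficients. By quantifier elimination, any first-order formula in such inequalities defines a semialgebraic set. Real algebraic coefficients are allowed, since they can be defined in this way. We take $d$ to be rational. An objective with algebraic coefficients, or a convex semialgebraic objective, costs one more continuous variable. Polynomials are encoded by listing all their coefficients in binary.

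**Theorem 3.1.** *Let $K$ be convex and semialgebraic. If $z^*$ is finite, it is an algebraic number. For fixed $n+m$, there is a polynomial-time algorithm that, given $d$ and a quantifier-free description of $K$, does the following.*

1. *It decides whether (P) is feasible and whether it is bounded.*
2. *If $z^*$ is finite, it computes the minimal polynomial of $z^*$ and an isolating interval.*
3. *It decides whether (P) is solvable, and if so returns an optimal solution.*

When the number of variables is fixed, quantifier elimination and the computation of an algebraic point in a nonempty semialgebraic set take polynomial time [2]. In particular, a finite infimum of a definable subset of $\mathbb R$ is a root of a nonzero integer polynomial of polynomial size. We also use the following result.

**Theorem 3.2** ([9]). *Let $Y\subseteq\mathbb R^k$ be a convex set defined by a first-order formula with a fixed total number of variables. Suppose its polynomials have degree at most $\delta\ge2$ and coefficients of at most $l$ bits. If $Y$ contains an integer point, it contains one with at most $l\delta^{O(1)}$ bits. One can decide in polynomial time whether $Y$ contains an integer point, and find one if it does.*

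The tree in the proof of Theorem 2.1 can have exponentially many nodes. The algorithm does not construct it, and needs only the following bound.

**Lemma 3.1.** *Fix $n+m$ and let $t$ be an integer. The tree can be chosen so that each node is described by integer equations of size polynomial in the sizes of $K$, $d$ and $t$.*

*Proof.* The depth is at most $n$, so it suffices to bound the size of a child by a polynomial in the input size and the size of its parent $A$.

In Case 1, the set $H$ consists of the affine combinations of $n+1$ points of $\pi(K)\cap A$. It is therefore convex and definable with a fixed number of variables. Theorem 3.2 finds an integer point $u_0\in H$ if there is one. Given $u_0,\dots,u_j$, describe their affine hull by integer equations $\langle a,x\rangle=b$, and apply Theorem 3.2 to each of the sets

$$H\cap\{x\mid\pm(\langle a,x\rangle-b)\ge1\}.$$

This either yields an affinely independent point $u_{j+1}$ or shows that $u_0,\dots,u_j$ span $\operatorname{aff}(H\cap\mathbb Z^n)$. There are at most $n$ rounds.

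In Case 2, take integer vectors $g_1,\dots,g_k$ of polynomial size that span the direction space of $A$. For some $i$, the convex definable set

$$\{a\in\mathbb R^n\mid\langle a,g_i\rangle\ge1\ \text{ and }\ \exists\rho\ \forall x\in C_t(A):\ |\langle a,x\rangle|\le\rho\}$$

contains an integer point. By Theorem 3.2, it contains one of polynomial size. For this $a$, quantifier elimination gives a bound $\rho$ of polynomial size. Hence every right-hand side $b$ has polynomial size. □

*Proof of Theorem 3.1.* By Theorem 2.1, $z^*=v(A)$ for a rational flat $A$. So a finite $z^*$ is definable, and hence algebraic.

Apply Theorem 3.2 to $\pi(K)$ to decide feasibility and find a point $u\in\pi(K)\cap\mathbb Z^n$. There is an integer $t>v(\{u\})$ of polynomial size, and the minimizing components are nodes of the tree for this $t$. By Lemma 3.1 and quantifier elimination, either $z^*=-\infty$ or $z^*$ is a root of a nonzero integer polynomial of size at most $\sigma$. Here $\sigma$ is a fixed polynomial in the input size.

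For rational $q$, we have $z^*<q$ exactly when the convex set $\{\pi(w)\mid w\in K,\ \langle d,w\rangle<q\}$ contains an integer point. Theorem 3.2 decides this. The test with $q=-2^{\sigma+1}$ decides boundedness. If $z^*$ is finite, bisection gives polynomially many of its bits. The algorithm of Kannan, Lenstra and Lovász [7] then recovers its minimal polynomial, and root separation gives an isolating interval.

Finally, apply Theorem 3.2 to the convex set $\{\pi(w)\mid w\in K,\ \langle d,w\rangle=z^*\}$. It contains an integer point exactly when (P) is solvable. Given such a point, the continuous coordinates are found by computing a point of the fiber above it. □

## 4 Rate of convergence where (P) is not solvable

Let $K$ be closed, convex and semialgebraic, and let $z^*$ be finite. For $R,\varepsilon>0$, define

$$z(R)=\min\{\langle d,w\rangle\mid w\in K,\ \pi(w)\in\mathbb Z^n,\ \|w\|\le R\},$$

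$$B(R,\varepsilon)=\{\pi(w)\mid w\in K,\ \|w\|\le R,\ \langle d,w\rangle\le z^*+\varepsilon\}.$$

The sets $B(R,\varepsilon)$ are compact and convex, and they increase with both $R$ and $\varepsilon$. They form a semialgebraic family because $z^*$ is algebraic. Moreover, $z(R)-z^*\le\varepsilon$ holds exactly when $B(R,\varepsilon)$ contains an integer point.

One expects integer points to appear when the volume of $B(R,\varepsilon)$ becomes large. This can fail in two ways: a rational projection may be small, or a rational section may be large. The next definition accounts for both.

**Definition 4.1** (Wide flat). Let $s>0$. A rational flat $A$ is *$s$-wide* if it meets $B(R,R^{-s})$ for all large $R$, and

$$\lim_{R\to\infty}\operatorname{vol}_r M\big(B(R,R^{-s})\cap A\big)=\infty$$

for every $r\ge1$ and every $M\in\mathbb Z^{r\times n}$ with $M(A)=\mathbb R^r$.

**Theorem 4.1.** *Let $K$ be closed, convex and semialgebraic. Suppose that $z^*$ is finite and (P) is not solvable. Then there is a rational number $\theta>0$ such that*

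$$z(R)-z^*=R^{-\theta+o(1)}\qquad\text{as }R\to\infty.$$

*Furthermore:*

1. *$\theta$ is the supremum of the numbers $s$ for which an $s$-wide flat exists.*
2. *The numerator and denominator of $\theta$ are bounded in terms of $n+m$ and the maximum degree in the description of $K$.*
3. *$\theta$ can be computed from $d$ and the description of $K$.*

**Example 4.1.**

1. Replace $\sqrt2$ in $K^2$ and in its objective by any algebraic irrational $\alpha>0$. Then $B(R,\varepsilon)$ has length of order $R$ in an irrational direction and width of order $\varepsilon$. The plane is $s$-wide exactly for $s<1$, and no line or point is wide. Hence $\theta=1$. This is Roth's theorem for rational approximations of $\alpha$ from below.

2. Minimize $y\in\mathbb R$ over $x\in\mathbb Z^3$ subject to
$$x_1\ge1,\qquad (x_2-\sqrt2x_1)^2\le y,\qquad |x_3-\sqrt3x_1|\le y.$$
Here $z^*=0$, and $B(R,\varepsilon)$ has volume of order $R\varepsilon^{3/2}$. The direction $(1,\sqrt2,\sqrt3)$ lies in no rational plane. So proper rational sections stay bounded, and proper rational projections have volume of order at least $R\varepsilon$. Hence $\theta=2/3$.

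The plan is to show that no irrational number can be a transition point for the existence of integer points in $B(R,R^{-s})$. This gives both the existence and the rationality of $\theta$.

### 4.1 Monotone semialgebraic families of norms

Fix an irrational number $s>0$ and write $p=(R,\varepsilon)$. A *sector* is a set of the form

$$\Sigma(\eta,R_0)=\{(R,\varepsilon)\mid R>R_0,\ R^{-s-\eta}<\varepsilon<R^{-s+\eta}\},\qquad \eta>0,\ R_0\ge1.$$

A statement holds *eventually* if it holds on some sector. Finitely many eventual statements hold on a common sector. A statement that holds eventually at $(R,\varepsilon)$ also holds eventually at $(2R,\varepsilon)$ and at $(R,2\varepsilon)$.

We write $\varphi\to c$ if, for each $\gamma>0$, eventually $|\varphi-c|<\gamma$. We write $\varphi\sim\psi$ if $\varphi/\psi\to1$, and $\varphi\asymp\psi$ if eventually each is at most a constant multiple of the other.

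A *monomial* is a function $\mu=R^a\varepsilon^b$ with $a,b\in\mathbb Q$. Its *degree* is $\deg\mu=a-sb$. Since $s$ is irrational, distinct monomials have distinct degrees. If $\deg\mu<0$, then eventually $\mu<R^{-\gamma}$ for some $\gamma>0$.

**Lemma 4.1.**

1. *A semialgebraic subset of $\mathbb R^2$ contains a sector or is disjoint from a sector.*
2. *A semialgebraic function $\varphi(p)$ that is eventually defined is either eventually zero or satisfies $\varphi\sim c\mu$, where $\mu$ is a monomial and $c\ne0$ is algebraic.*
3. *If in addition $\varphi$ is positive and nondecreasing in both variables, then both exponents of $\mu$ are nonnegative.*

*Proof.* A nonzero polynomial in $p$ is asymptotic to its unique term of largest degree, so its sign is eventually constant. This gives (1.).

For (2.), we may assume by (1.) that eventually $\varphi\ne0$. The graph of $\varphi$ has empty interior, so there is a nontrivial relation $\sum_jP_j(p)\varphi^j=0$ with integer polynomials $P_j$. Keep only the nonzero $P_j$, and write $P_j\sim c_j\mu_j$.

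By (1.), the ordering of the numbers $|P_j\varphi^j|$ is eventually fixed. The largest is at most the sum of the others, so the two largest are comparable. It follows that $|\varphi|\asymp\mu$ for some monomial $\mu$.

Put $\psi=\varphi/\mu$ and divide the relation by the monomial of largest degree among the $\mu_j\mu^j$. We obtain $q(\psi)\to0$ for a nonzero integer polynomial $q$. Thus the distance from $\psi$ to the real roots of $q$ tends to zero. By (1.), the nearest root is eventually a fixed number $c$. So $\psi\to c$, and $c\neq0$ because $|\psi|\asymp1$.

For (3.), let $\mu=R^a\varepsilon^b$. Then $1\le\varphi(2R,\varepsilon)/\varphi(R,\varepsilon)\to2^a$, so $a\ge0$. In the same way, $b\ge0$. □

**Lemma 4.2.** *Let $N_p$ be an eventually defined family of norms on $\mathbb R^r$. Suppose that $N_p(e)$ is semialgebraic in $(p,e)$ and nondecreasing in $R$ and in $\varepsilon$. Then there are a basis $e_1,\dots,e_r$ with real algebraic coordinates and monomials $\mu_1,\dots,\mu_r$ with nonnegative exponents such that*

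$$N_p\Big(\sum_ic_ie_i\Big)\asymp\max_i\ \mu_i(p)|c_i|\qquad\text{uniformly in }c\in\mathbb R^r.$$

*Proof.* Let $\mathbb A$ be the field of real algebraic numbers. For nonzero $e\in\mathbb A^r$, Lemma 4.1 gives a monomial $\mu_e$ with nonnegative exponents and $N_p(e)\asymp\mu_e$. The sets $\{0\}\cup\{e\mid\deg\mu_e\le\gamma\}$ form a chain of subspaces of $\mathbb A^r$. Choose a basis $e_1,\dots,e_r$ that contains a basis of each of them, and put $\mu_i=\mu_{e_i}=R^{a_i}\varepsilon^{b_i}$. By this choice:

$(*)$ If $e\ne0$ is an algebraic combination of basis vectors that all have the same monomial $\mu$, then $N_p(e)\asymp\mu$.

Let $Q_p$ be the quadratic form whose unit ball is the John ellipsoid of the unit ball of $N_p$. It depends semialgebraically on $p$, and $N_p^2\le Q_p\le rN_p^2$.

Let $p'$ be $(2R,\varepsilon)$ or $(R,2\varepsilon)$. By monotonicity, the eigenvalues of $Q_{p'}$ relative to $Q_p$ are at least $1/r$. Their product is $\det Q_{p'}/\det Q_p$, which is eventually bounded by Lemma 4.1. Hence there is a constant $\kappa$ such that eventually

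$$Q_{p'}\le\kappa\,Q_p.\tag{2}$$

Consider the positive definite form

$$G_p(c)=Q_p\Big(\sum_i\frac{c_i\,e_i}{\mu_i(p)}\Big).$$

Its diagonal entries are eventually bounded, so all its entries are. By Lemma 4.1, $G_p\to G$ for a positive semidefinite form $G$ with algebraic entries. It suffices to show that $G$ is positive definite.

Let $D_1=\operatorname{diag}(2^{a_i})$ and $D_2=\operatorname{diag}(2^{b_i})$. Inequality (2) says that $G_{p'}(D_jc)\le\kappa\,G_p(c)$ for the corresponding choice of $p'$. In the limit, $G(D_jc)\le\kappa\,G(c)$. So the kernel of $G$ is invariant under $D_1$ and $D_2$, and therefore under the projections onto their joint eigenspaces.

If the kernel were nonzero, it would thus contain a nonzero algebraic vector $c$ supported on indices with a common monomial $\mu$. Then $N_p(\sum_ic_ie_i)/\mu\to0$, contradicting $(*)$. □

The Diophantine input is the following.

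**Theorem 4.2** (Subspace Theorem [15]). *Let $L_1,\dots,L_r$ be linearly independent linear forms in $r\ge2$ variables with real algebraic coefficients, and let $\gamma>0$. The nonzero vectors $u\in\mathbb Z^r$ with $|L_1(u)\cdots L_r(u)|<\|u\|^{-\gamma}$ lie in finitely many proper rational subspaces.*

**Lemma 4.3.** *Let $L_1,\dots,L_r$ be linearly independent linear forms on $\mathbb R^r$ with real algebraic coefficients, where $r\ge1$. Let $\nu_1,\dots,\nu_r$ be monomials whose product has negative degree, and let $\kappa>0$. Then there is a sector $\Sigma$ such that*

$$\{u\in\mathbb Z^r\mid \text{for some }p\in\Sigma,\ |L_i(u)|\le\kappa\,\nu_i(p)\text{ for all }i\}$$

*lies in finitely many proper rational subspaces.*

*Proof.* On a suitable sector, the inequalities imply $\|u\|\le R^{\gamma_1}$ and $\prod_i|L_i(u)|<R^{-\gamma_2}$ for some $\gamma_1,\gamma_2>0$. For $r\ge2$, apply Theorem 4.2 with $\gamma=\gamma_2/\gamma_1$. For $r=1$, the second bound forces $u=0$ once $R_0$ is large. □

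### 4.2 Integer points in $B(R,\varepsilon)$ near an irrational exponent

We keep $s$ fixed and irrational, and write *wide* for $s$-wide.

**Proposition 4.1.** *If a wide flat exists, then eventually $B(p)\cap\mathbb Z^n\ne\emptyset$. If no wide flat exists, then eventually $B(p)\cap\mathbb Z^n=\emptyset$.*

We first express wideness in terms of affine functions. Let $A$ be a rational flat. By Lemma 4.1, the dimension of $B(p)\cap A$ is constant on some sector, where the empty set has dimension $-1$. By monotonicity, the affine hull of $B(p)\cap A$ is the same at any two comparable points of this sector. The sector is open and connected, so the affine hull is constant on it. Call it $H_A$.

We say that $A$ is *spanned* if $H_A=A$. A wide flat is spanned, as one sees by taking $M$ injective on $A$ in Definition 4.1.

Let $A$ be spanned, and let $V_A$ be the space of affine functions on $A$. Call such a function *integral* if it takes integer values on $A\cap\mathbb Z^n$. The integral functions form a lattice, and a subspace of $V_A$ is *rational* if it is spanned by integral functions. The norms

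$$N_p(\ell)=\max\{|\ell(x)|\mid x\in B(p)\cap A\}$$

satisfy the hypotheses of Lemma 4.2, and so do their restrictions to any rational subspace $U\subseteq V_A$. If $\mu_1,\dots,\mu_r$ are the monomials obtained for $U$, put

$$\deg U=\deg(\mu_1\cdots\mu_r).$$

The unit ball of $N_p$ in $U$ has volume $\asymp(\mu_1\cdots\mu_r)^{-1}$. Both $\{0\}$ and the space $\mathbb R\mathbf 1$ of constant functions have degree zero.

Let $V_A^\gamma$ be the subspace of functions $\ell$ for which $N_p(\ell)$ is eventually bounded by a multiple of a monomial of degree at most $\gamma$. By Lemma 4.2, it has an algebraic basis. Also, $\dim(U\cap V_A^\gamma)$ is the number of indices $i$ with $\deg\mu_i\le\gamma$. Therefore, for all large $\Gamma$,

$$\deg U=\Gamma\dim U-\int_{-\infty}^{\Gamma}\dim(U\cap V_A^\gamma)\,d\gamma.\tag{3}$$

For any subspaces $U,U',Z$, we have

$$\dim((U+U')\cap Z)+\dim(U\cap U'\cap Z)\ge\dim(U\cap Z)+\dim(U'\cap Z).$$

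So (3) shows that the degree is submodular:

$$\deg(U+U')+\deg(U\cap U')\le\deg U+\deg U'.\tag{4}$$

**Lemma 4.4.** *A spanned flat $A$ is wide if and only if $\deg U>0$ for every rational subspace $U\subseteq V_A$ that is not contained in $\mathbb R\mathbf 1$.*

*Proof.* By (4), $\deg(U+\mathbb R\mathbf 1)\le\deg U$. So it suffices to consider rational subspaces that strictly contain $\mathbb R\mathbf 1$. These are exactly the spaces $U_M$ of affine functions of $Mx$, with $M$ as in Definition 4.1.

Let $E(p)=M(B(p)\cap A)$. The unit ball of $N_p$ in $U_M$ is the set of affine functions on $\mathbb R^r$ of absolute value at most one on $E(p)$. The product of its volume with $\operatorname{vol}_rE(p)$ is invariant under invertible affine maps of $\mathbb R^r$. Putting $E(p)$ in John position shows that this product lies between two positive constants that depend only on $r$.

Hence $\operatorname{vol}_rE(p)$ is comparable to a monomial of degree $\deg U_M$. It tends to infinity along $\varepsilon=R^{-s}$ exactly when this degree is positive. □

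*Proof of Proposition 4.1.* Suppose that $A$ is wide. If $A$ is a point, it lies in $B(p)$ eventually. Otherwise, assume for a contradiction that for all large $j$ there is $p_j\in\Sigma(1/j,j)$ with $B(p_j)\cap A\cap\mathbb Z^n=\emptyset$.

Lemma 2.2 gives a nonconstant integral function $\ell_j$ that varies by at most $\omega_{\dim A}$ on $B(p_j)\cap A$. After subtracting an integer, $N_{p_j}(\ell_j)\le\omega_{\dim A}+1$.

Let $U$ be a rational subspace of least dimension that contains $\ell_j$ for infinitely many $j$. By Lemma 4.4, $\deg U>0$. Apply Lemma 4.2 to $U$, and let $L_i$ be the coordinate forms of the resulting basis. For the large indices $j$ with $\ell_j\in U$, we have

$$|L_i(\ell_j)|\le\kappa\,\mu_i(p_j)^{-1}\quad\text{for all }i.$$

By Lemma 4.3, these $\ell_j$ lie in finitely many proper rational subspaces of $U$. This contradicts the choice of $U$ and proves the first claim.

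Now suppose that no flat is wide. We prove by induction on $\dim A$ that eventually $B(p)\cap A\cap\mathbb Z^n=\emptyset$, for every rational flat $A$. It suffices to find finitely many proper affine subspaces of $A$ that contain these integer points for all $p$ in some sector. The induction hypothesis then applies to the affine hulls of the integer points of those subspaces.

If $A$ is not spanned, take $H_A$. This includes the case where $A$ is a point. If $A$ is spanned, Lemma 4.4 gives a rational subspace $U\not\subseteq\mathbb R\mathbf 1$ with $\deg U\le0$. Let $e_i$ and $\mu_i$ be given by Lemma 4.2 for $U$.

- **Case 1:** $\deg U=0$. Then $\prod_i\mu_i=1$. All exponents are nonnegative, so every $\mu_i$ equals $1$. Hence a fixed nonconstant integral function in $U$ is bounded on $B(p)\cap A$, uniformly on a sector. Finitely many of its level sets contain all the integer points.

- **Case 2:** $\deg U<0$. Let $\ell_1,\dots,\ell_r$ be a basis of $U$ consisting of integral functions, and put $u(x)=(\ell_1(x),\dots,\ell_r(x))$. Then $e_i(x)=L_i(u(x))$ for linearly independent forms $L_i$ with algebraic coefficients. For $x\in B(p)\cap A\cap\mathbb Z^n$, we have $u(x)\in\mathbb Z^r$ and
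$$|L_i(u(x))|\le N_p(e_i)\le\kappa\,\mu_i(p).$$
By Lemma 4.3, on some sector every such $x$ is a zero of one of finitely many nonzero functions in $U$. Their zero sets are proper affine subspaces of $A$. □

### 4.3 Existence and rationality of the exponent

*Proof of Theorem 4.1, except for (3.).* Put $g(R)=z(R)-z^*$. This function is nonincreasing. It is positive because the minimum defining $z(R)$ is attained and (P) is not solvable. Let $\theta_-$ and $\theta_+$ be the lower and upper limits of $-\log g(R)/\log R$ as $R\to\infty$.

We first show that $\theta_->0$. For each integer $j\ge1$, the convex set $\{(x,R)\mid x\in B(R,2^{-j})\}$ contains an integer point. It is defined by a formula of fixed degree whose coefficients have $O(j)$ bits. By Theorem 3.2, $g(2^{\gamma j})\le2^{-j}$ for some constant $\gamma$. Hence $\theta_-\ge1/\gamma$.

Next we show that $\theta_+<\infty$. Consider the semialgebraic function

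$$f(x,R)=\min\{\langle d,w\rangle-z^*\mid w\in K,\ \pi(w)=x,\ \|w\|\le R\},$$

and describe its graph by sign conditions on finitely many integer polynomials $P_i(x,R,t)$. For a large integer $R$, we have $g(R)=f(x,R)$ for some $x\in\mathbb Z^n$ with $\|x\|\le R$. Some $P_i(x,R,\cdot)$ vanishes at $g(R)$ without vanishing identically, since otherwise all nearby values of $t$ would also belong to the graph. Its coefficients are integers of absolute value $R^{O(1)}$. The Cauchy bound for nonzero roots gives $g(R)\ge R^{-O(1)}$.

Now let $s>0$ be irrational. By Proposition 4.1, there is $\eta>0$ such that one of the following holds.

- An $s$-wide flat exists, and $g(R)\le R^{-s-\eta}$ for all large $R$. Then $s<\theta_-$.
- No $s$-wide flat exists, and $g(R)>R^{-s+\eta}$ for all large $R$. Then $s>\theta_+$.

So the interval $[\theta_-,\theta_+]\subseteq(0,\infty)$ contains no irrational number. It is therefore a single rational number $\theta$. For irrational $s$, an $s$-wide flat exists exactly when $s<\theta$. An $s$-wide flat remains wide when $s$ decreases, and (1.) follows.

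To prove (2.), recall that a convex body contains a simplex whose volume is at least a fixed fraction of its own, the fraction depending only on the dimension. Thus wideness of $A$ depends only on whether the following conditions hold along $\varepsilon=R^{-s}$ for large $R$:

- $B(p)\cap A\ne\emptyset$;
- $M(B(p)\cap A)$ contains a simplex of volume at least $T$, for given $M$ and $T$.

Eliminate quantifiers, treating $z^*$, $T$ and the coefficients of $A$, $M$ and $d$ as parameters. By [2, Chapter 14], each condition becomes a Boolean combination of sign conditions on polynomials in $p$ of total degree at most $D$. The number $D$ can be computed from $n+m$ and the maximum degree in the description of $K$.

The dominant term of such a polynomial along $\varepsilon=R^{-s}$ changes only when $s$ crosses a fraction $a/b$ with $1\le a,b\le D$. So the same flats are wide for all irrational $s$ in any interval that avoids these fractions. Hence $\theta$ is one of them. □

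### 4.4 Computing the exponent

The subspaces in Theorem 4.2 are not known to be computable. We avoid them by the Galois descent argument of Faltings and Wüstholz [6].

*Proof of (3.) of Theorem 4.1.* By (2.), it suffices to decide whether an $s$-wide flat exists for finitely many quadratic irrationals $s$. Fix one. We decide, by recursion on dimension, whether a given rational flat $A$ contains a wide flat.

The number $z^*$ is computable by Theorem 3.1. Sectors may be replaced by the semialgebraic regions $R>R_0$, $R^{-s_2}<\varepsilon<R^{-s_1}$ with rational $s_1<s<s_2$. So $H_A$, and the bases, monomials and constants of Lemma 4.2, can be found by enumerating candidates and checking each by quantifier elimination.

If $A$ is not spanned, every wide flat in $A$ lies in $\operatorname{aff}(H_A\cap\mathbb Z^n)$. We compute this set as in Lemma 3.1 and recurse.

Suppose that $A$ is spanned. The degree takes finitely many values on the rational subspaces of $V_A$. By (4), its minimizers are closed under sums and intersections. Let $U^-$ be the smallest minimizer and $U^+$ the largest.

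These two subspaces are computable. The finitely many spaces $V_A^\gamma$ are defined over a finite Galois extension $F$ of $\mathbb Q$. For a complex subspace $U$ of $V_A\otimes\mathbb C$, let $\Phi(U)$ be the average, over $\sigma\in\operatorname{Gal}(F/\mathbb Q)$, of the right-hand side of (3) with $\sigma(V_A^\gamma)$ in place of $V_A^\gamma$. The function $\Phi$ is submodular, is invariant under all automorphisms of $\mathbb C$, and equals the degree on rational subspaces.

The smallest and largest minimizers of $\Phi$ are unique, so they are invariant and hence rational. They are therefore $U^-$ and $U^+$. Quantifier elimination gives the minimum of $\Phi$ and the dimensions of these two minimizers. Enumerating rational subspaces then finds them.

There are three cases.

- **Case 1:** $\deg U^-=0$ and $U^+=\mathbb R\mathbf 1$. Then $A$ is wide by Lemma 4.4.

- **Case 2:** $\deg U^-=0$ and $U^+\supsetneq\mathbb R\mathbf 1$. Take a nonconstant integral function $\ell\in U^+$. As in the proof of Proposition 4.1, eventually $N_p(\ell)\le\kappa$, and such a $\kappa$ can be computed. On a wide flat in $A$, the function $\ell$ must be constant, and its value is an integer in $[-\kappa,\kappa]$. We recurse on these level sets.

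- **Case 3:** $\deg U^-<0$. We claim that every function in $U^-$ vanishes on every wide flat $A'\subseteq A$. Let $U'$ and $U''$ be the kernel and image of the restriction map $U^-\to V_{A'}$. Restriction does not increase norms, so for every $\gamma$,
$$\dim(U''\cap V_{A'}^\gamma)\ge\dim(U^-\cap V_A^\gamma)-\dim(U'\cap V_A^\gamma).$$
By (3), $\deg U''\le\deg U^--\deg U'$. If $U'\ne U^-$, the right-hand side is negative by the minimality of $U^-$. But Lemma 4.4 shows that no rational subspace of $V_{A'}$ has negative degree. This proves the claim, and we recurse on the common zero set of $U^-$.

In Cases 2 and 3, each proper affine subspace is first replaced by the affine hull of its integer points, and is discarded if it has none. The dimension drops at each step, so the procedure terminates. □

## 5 Remarks

The results of Section 2 hold for any full-rank lattice in place of $\mathbb Z^n$, with integer linear functions replaced by elements of the dual lattice. Proposition 4.1 uses only that $B(R,\varepsilon)$ is a semialgebraic family of compact convex sets that increases in both parameters, so it applies to every such family.

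Theorem 4.1 needs algebraic data. Replace $\sqrt2$ in $K^2$ and in its objective by the Liouville number $\sum_{j\ge1}10^{-j!}$. The infimum $0$ is not attained, and for every $s$ there are arbitrarily large $R$ with $z(R)\le R^{-s}$.

Although $\theta$ is computable, the term $o(1)$ in Theorem 4.1 is not effective. By Example 4.1, making it effective would give an effective form of Roth's theorem. We also do not know whether $\theta$ can be computed in polynomial time in fixed dimension, as $z^*$ can.
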